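# Score Based Testing Beyond the Root-n Rate in Functional Linear Concurrent Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest covariate effect that can be detected in functional linear concurrent regression when the response and the covariate are measured with noise at random times. Existing theory improves with the sampling density until it reaches $n^{-1/2}$, where $n$ is the number of subjects. We show that, when both curves are sampled equally often, this is the true limit only if the covariate is more than half a derivative smoother than the error process. For rougher covariates the minimax separation rate is polynomially faster, and it has zero, one or two phase transitions. Even one noisy covariate measurement per subject can suffice to beat $n^{-1/2}$. The rate is attained by a quadratic score test that controls its level in finite samples and estimates no covariance function. The matching lower bound holds for each fixed Gaussian law in the model, even when that law is known.

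## 1. Introduction

In functional linear concurrent regression, a response curve depends on a covariate curve through its current value, with a slope $\beta(t)$ that changes over time (Ramsay and Silverman 2005). The first question in most applications is whether $\beta$ vanishes identically. Huang et al. (2002) and Kim et al. (2018) answer it with bootstrapped F statistics. Ghosal and Maity (2018) predict the covariate from its noisy measurements, weight by the inverse error covariance, and apply a variance component score test. Their simulations show a clear gain in power, but their theory concerns only the null hypothesis. How large can the gain be?

The available theory suggests a constant factor, as in longitudinal smoothing with bounded clusters (Wang 2003). The closest result is that of Wang et al. (2018), whose empirical likelihood tests pass from a nonparametric detection rate to $n^{-1/2}$ as sampling becomes dense. For a mean function of smoothness $s$ and $m$ points per curve, Mostafaiy and Dawood (2026) prove that $(nm)^{-2s/(4s+1)}+n^{-1/2}$ is the optimal testing rate. This parallels the estimation result of Cai and Yuan (2011).

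Other literatures point the other way. For one pair of random fields and a constant slope, Bolin and Wallin (2024) and Datta and Stein (2025) characterize consistent estimability. In one dimension the latter find the half-derivative threshold that reappears here. For one noisy path of a diffusion, volatility and covariation can be estimated at rate $m^{-1/4}$ (Gloter and Jacod 2001; Bibinger et al. 2014). Rough covariates also help to separate concurrent from historical effects (Kneip et al. 2026). None of these works gives the detection rate for a nonparametric slope.

In this article we find that rate. Let the error process, the covariate and the slope have smoothness $a$, $b$ and $s$. Let each subject supply $m_x$ covariate measurements and $m_y\le nm_x$ response measurements. We show that the squared minimax separation rate is

$$
\rho^2=(nm_y)^{-\frac{4s}{4s+1}}+\min\Big\{(nI)^{-\frac{4s}{4s+1}},\ n^{-1}I^{-\frac{4a+1}{4a+2}}\Big\},\tag{1}
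$$

where the information per subject is

$$
I\asymp\sum_{k\ge1}\frac{k^{-4b-2}}{(k^{-2b-1}+m_x^{-1})(k^{-2a-1}+m_y^{-1})}.
$$

The familiar rate is the special case $I\asymp1$. It already fails when the covariate and the error are independent copies of one Ornstein–Uhlenbeck process.

Section 2 presents the model, the test and the theorems. Section 3 evaluates the rate under several sampling designs, and Section 4 discusses limitations. Proofs are in the appendices.

## 2. Methodology

### 2.1 Modeling framework

For subjects $i=1,\dots,n$ we observe the sampling times together with

$$
\begin{aligned}
Y_{ik}&=\beta_0(T_{ik})+\beta(T_{ik})X_i(T_{ik})+V_i(T_{ik})+\varepsilon_{ik},&&k\le m_y,\\
U_{ik}&=\mu_X(T'_{ik})+X_i(T'_{ik})+\delta_{ik},&&k\le m_x.
\end{aligned}\tag{2}
$$

Here $X_i$ is the centered covariate and $V_i$ is a centered error process. Both are continuous in mean square. The times are uniform on $[0,1]$, and the noise variables have mean zero. Each of the six families $X,V,T,T',\varepsilon,\delta$ is i.i.d., and the families are mutually independent. We write $m_x=\infty$ when the covariate curve is observed exactly. The hypothesis is $H_0:\beta=0$.

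We measure smoothness in an orthonormal wavelet basis $\{\psi_\lambda\}$ of $L^2[0,1]$ (Cohen et al. 1993). Its elements are $r$ times continuously differentiable, where $r>\max(2a+2,2b+1,s)$. Level $0$ consists of the coarsest scaling functions, and higher levels have $r$ vanishing moments. Level $j$ has of order $2^j$ elements, each supported within $O(2^{-j})$ of a point $t_\lambda$ of an equispaced grid.

Let $Q_j$ be the projection on level $j$, let $P_j=\sum_{i<j}Q_i$, and write $f_\lambda=\langle f,\psi_\lambda\rangle$. When $j$ and $\lambda$ appear together, $j$ is the level of $\lambda$. Norms of functions are $L^2$ norms unless marked.

Fix $a,b>0$, $s\ge1/4$ and $L\ge1$. Put

$$
g_j=2^{-j(2a+1)},\qquad c_j=2^{-j(2b+1)},
$$

and let $C$ denote the covariance kernel and operator of $X$. We use four conditions.

- **(A1)** $|\beta_0|$, $|\mu_X|$, $\operatorname{Var}\varepsilon$ and $\operatorname{Var}\delta$ are at most $L$.
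- **(A2)** $E\langle V,Q_jf\rangle^2\le Lg_j\|Q_jf\|^2$ for all $f$ and $j$.
- **(A3)** $X$ is Gaussian, $\|CQ_j\|_{\rm op}\le Lc_j$, and $\|C\psi_\lambda\|_\infty\le L2^{j/2}c_j$.
- **(A4)** $C(t,t)\ge1/L$ and $\langle\psi_\lambda,C\psi_\lambda\rangle\ge c_j/L$.

Thus $V$ has smoothness at least $a$, and $X$ has smoothness exactly $b$. Matérn processes with these indices are examples (Appendix D). We do not assume stationarity, Gaussian errors, or smooth mean functions. Alternatives belong to

$$
\mathcal F_s=\{\beta:\ \|\beta\|_\infty\le L,\ \|Q_j\beta\|\le L2^{-sj}\text{ for all }j\}.
$$

Constants in $\lesssim$ and $\asymp$ depend only on $a,b,s,L$ and the basis.

### 2.2 A working random effects model

To motivate the test, suppose that the coefficients of $X$ and $V$ are independent random effects with variances $c_j$ and $g_j$. Under $H_0$, the measured covariate and response coefficients then have variances of order

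$$
d_j=c_j+1/m_x,\qquad e_j=g_j+1/m_y.
$$

Best linear prediction of the covariate (Yao et al. 2005) multiplies its coefficient by $c_j/d_j$, and inverse covariance weighting divides by $e_j$. The score for a constant slope therefore weights products of coefficients by $\pi_j=c_j/(d_je_j)$. Its variance is of order

$$
I=\sum_{j\ge0}I_j,\qquad I_j=\frac{2^jc_j^2}{d_je_j}.\tag{3}
$$

We take (3) as the definition of $I$ in (1). Note that $1/4\le I\lesssim m_y$. The working model only supplies weights and is not assumed to hold.

### 2.3 Testing method

Group the subjects into $n'=\lfloor n/2\rfloor$ pairs. For the pair $(1,2)$ define

$$
\hat X(f)=\frac1{\sqrt2\,m_x}\sum_k\{U_{1k}f(T'_{1k})-U_{2k}f(T'_{2k})\},
$$

with integrals in place of averages if $m_x=\infty$. Define $\hat Y(f)$ from the responses in the same way.

We need four resolution levels:

$$
K=\Big\lfloor\frac{2\log_2(nm_y)}{4s+1}\Big\rfloor,\qquad
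\ell=0\vee\Big\lfloor\log_2\min\big\{I^{\frac1{2a+1}},(nI)^{\frac2{4s+1}}\big\}\Big\rfloor,
$$

$$
h=\ell+h_0,\qquad J=\lceil2\log_2(nm_y)\rceil.
$$

The integer constant $h_0$ is fixed in Appendix B. With these choices,

$$
n\rho^2\asymp 2^{K/2}/m_y+2^{\ell/2}/I.\tag{4}
$$

The test uses two kinds of scores. The first uses the fine detail of the covariate to detect the coarse part of $\beta$. For each dyadic interval $A$ of length $2^{-h}$, let

$$
R_A=\frac{2^{h/2}}I\sum_{j=h}^J\pi_j\sum_{\lambda\text{ at level }j:\ t_\lambda\in A}\hat X(\psi_\lambda)\hat Y(\psi_\lambda).
$$

These scores resemble the local spectral statistics of Bibinger et al. (2014).

The second uses the coarse part of the covariate to detect the fine detail of $\beta$. Let $\{\chi_\nu\}$ be a finite, smooth, nonnegative partition of unity such that $C(t,u)\ge1/(2L)$ whenever $t,u$ lie in the support of one $\chi_\nu$. Condition (A3) makes the kernels equicontinuous, so one partition serves the whole model. With $\eta_\nu=\chi_\nu/\int\chi_\nu$, put for $j\le J$

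$$
F_\lambda=w_j^{1/2}\sum_\nu\hat X(\eta_\nu)\hat Y(\chi_\nu\psi_\lambda),\qquad
w_j=\frac1{e_j}\Big\{\frac{1\wedge2^{\ell-j}}I+\frac{1\wedge2^{K-j}}{m_y}\Big\}.
$$

Let $S_i$ be the vector of all $R_A$ and $F_\lambda$ for pair $i$. The statistic is $\|\sum_iS_i\|^2$, which has the form of a variance component score. We reject when

$$
\hat p=2^{-n'}\#\Big\{z\in\{\pm1\}^{n'}:\ \Big\|\sum_iz_iS_i\Big\|\ge\Big\|\sum_iS_i\Big\|\Big\}\le\alpha.
$$

Fix $\alpha,\alpha'>0$ with $\alpha+\alpha'<1$. The constants $M,n_0,c_*$ below may also depend on $\alpha$ and $\alpha'$. They do not depend on $n,m_x,m_y$.

**Theorem 2.1.** *The test has size at most $\alpha$ for all $n\ge2$, $m_x$, $m_y$ and all distributions in (2). Assume further that*

*a) conditions (A1)–(A4) hold;*

*b) $m_y\le nm_x$ and $n\ge n_0$.*

*Then its power is at least $1-\alpha'$ at every $\beta\in\mathcal F_s$ with $\|\beta\|\ge M\rho$.*

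The proof is in Appendix B.

**Theorem 2.2.** *Fix all components of (2) other than $\beta$, and assume that*

*a) (A1) and (A3) hold, and $m_y\le nm_x$;*

*b) $\varepsilon$ and $\delta$ are Gaussian, with variances $\sigma^2,\kappa^2\ge1/L$;*

*c) $V$ is Gaussian, and its reproducing kernel norm satisfies $\|f\|_V^2\le L\|f\|^2_{H^{a+1/2}}$ on the Sobolev space $H^{a+1/2}$.*

*Then every test with size at most $\alpha$ under this one null law has power less than $1-\alpha'$ at some $\beta\in\mathcal F_s$ with $\|\beta\|\ge c_*\rho$.*

The proof is in Appendix C. A Matérn process of index $a$ satisfies both (A2) and c) when $L$ is large enough. Hence $\rho$ is the minimax separation rate, and knowing both covariance functions does not improve it.

The restriction $m_y\le nm_x$ asks only that the whole study contain as many covariate measurements as one subject has responses.

### 2.4 Unknown smoothness

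Let $(a,b,s)$ range over a compact box in $(0,\infty)^2\times[1/4,\infty)$. Compute $\hat p$ on a grid of mesh $1/\log(nm_y)$ in the box, and apply a Bonferroni correction, in the spirit of Spokoiny (1996). Put $\mathcal L=\log\log(16nm_y)$.

**Theorem 2.3.** *The combined test has size at most $\alpha$. Suppose (A1)–(A4) hold at some point of the box, $m_y\le nm_x$, and $n\ge n_0\mathcal L^2$. Then its power is at least $1-\alpha'$ at every $\beta\in\mathcal F_s$ with $\|\beta\|\ge M\mathcal L^{1/2}\rho$. The constants are uniform over the box.*

### 2.5 Extension to other designs and non-Gaussian covariates

**Proposition 2.4.**

*(i) Let $T'_{ik}=T_{ik}$ and $m_x=m_y\ge2$. Then Theorem 2.2 still holds. So does Theorem 2.1, if one half of each subject's visits is used for $\hat X$ and the other half for $\hat Y$.*

*(ii) For $m_x<\infty$, Theorem 2.1 holds if all times have a common unknown density $f$ with $1/L\le f\le L$, provided $fX$ and $fV$ satisfy (A2)–(A4).*

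*(iii) Theorem 2.1 holds with Gaussianity of $X$ replaced by $|X|\le L$, provided also that $m_y\le c_*nI$.*

Part (iii) covers, with $b=1/2$, a treatment indicator that switches on at a random time. Appendix D verifies this and proves Theorem 2.3 and Proposition 2.4.

## 3. Rates Under Different Sampling Designs

Up to constants, the terms of (3) are piecewise geometric, with breaks where $c_j=1/m_x$ and $g_j=1/m_y$. Summing them gives the following cases.

### Case 1: Equal sampling, noisy covariate

Let $m_x=m_y=m$. If $b>a+1/2$, then $I\asymp1$ and $\rho\asymp(nm)^{-2s/(4s+1)}+n^{-1/2}$. If $b=a+1/2$, then $I\asymp\log(2m)$. If $b<a+1/2$, then

$$
I\asymp m^\gamma,\qquad \gamma=\frac{2a-2b+1}{2\max(a,b)+1}.
$$

In the last case put

$$
p_s=\frac{2s}{4s+1},\quad p_a=\frac{4a+1}{8a+4},\quad
x_1=\frac{1/2-p_s}{(p_s-\gamma p_a)_+},\quad x_2=\frac{1/2-p_s}{\gamma(p_s-p_a)_+},
$$

where a zero denominator gives $\infty$. Then (1) reads as follows.

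| Sampling density | Minimax rate |
|---|---|
| $m\le n^{x_1}$ | $(nm)^{-p_s}$ |
| $n^{x_1}\le m\le n^{x_2}$ | $n^{-1/2}m^{-\gamma p_a}$ |
| $m\ge n^{x_2}$ | $(nm^\gamma)^{-p_s}$ |

There are two transitions exactly when $s>a+1/4$. There is none when $p_s\le\gamma p_a$. In that case $n$ curves are worth $nm$ independent observations, however large $m$ is. An example is $(a,b,s)=(7/2,1/2,1)$.

For two Ornstein–Uhlenbeck processes and $s=2$, the three rates are $(nm)^{-4/9}$, $n^{-1/2}m^{-3/16}$ and $n^{-4/9}m^{-2/9}$. The transitions occur at $m=n^{8/37}$ and $m=n^{8/5}$.

### Case 2: Covariate observed exactly

If $m_x=\infty$ and $b<a+1/2$, then $I\asymp m_y^{(2a-2b+1)/(2a+1)}$. For $b\ge a+1/2$, the order of $I$ is as in Case 1. So measuring the covariate with noise, as often as the response, can change the rate only when $a<b<a+1/2$.

### Case 3: One noisy covariate measurement per subject

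Let $m_x=1$ and $m_y\le n$. Then $I$ is bounded if $a<2b$ and logarithmic if $a=2b$. If $a>2b$, then

$$
I\asymp m_y^{(2a-4b)/(2a+1)}.
$$

For example, $(a,b,s)=(5/2,1/2,2)$ and $m_y=n$ give $\rho\asymp n^{-35/48}$. The reason is that the predicted covariate has a kink at its measurement time, which a smooth error cannot imitate. This information lies in components that carry a vanishing share of the covariate's variance.

## 4. Discussion and Future Work

We have identified the detection boundary for the no-effect hypothesis, from sparse to arbitrarily dense sampling. Covariate prediction and covariance weighting, the two ingredients used by Ghosal and Maity (2018), can improve the order of detectable effects. They need only be carried out to within constant factors at each scale.

Our results concern rates, and we have not studied numerical performance. We do not claim that the factor $\mathcal L^{1/2}$ is the exact price of adaptation. Fixed common grids and correlated nuisance covariates are not covered. Neither is the range $m_y>nm_x$, where the roughness of the response alone may become informative.

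## Appendix A. Wavelet Estimates

We use the following standard facts, for $0<p<r$ and integers $0\le q\le r$ (Cohen 2003; Runst and Sickel 1996).

- Supports at one level have bounded overlap, and $\|\psi_\lambda^{(q)}\|_\infty\lesssim2^{j(q+1/2)}$.
- Jackson's inequality is $\|Q_ju\|\lesssim2^{-rj}\|u\|_{H^r}$. Bernstein's is $\|P_{j+1}u\|_{H^q}\lesssim2^{qj}\|P_{j+1}u\|$.
- The norms of $H^p$, $B^p_{2,\infty}$ and $B^p_{\infty,\infty}$ are equivalent to $(\sum_j4^{pj}\|Q_ju\|^2)^{1/2}$, $\sup_j2^{pj}\|Q_ju\|$ and $\sup_\lambda2^{j(p+1/2)}|u_\lambda|$, respectively.
- Multiplication by a smooth function is bounded on these spaces. The space $B^p_{\infty,\infty}$ is an algebra. For $u$ in it with $\inf u>0$, the norm of $1/u$ is bounded in terms of the norm of $u$ and $\inf u$.

Call a mean-square continuous process $Z$ *$b$-regular* if $EZ_\lambda^2\lesssim c_j$. Apply the facts above to the functions $t\mapsto E\{WX(t)\}$ and $t\mapsto E\{WV(t)\}$, and take the supremum over $EW^2=1$. This shows that $uX$ is $b$-regular for $u$ bounded in $B^b_{\infty,\infty}$. It also shows that $\chi_\nu V$ satisfies (A2) with a larger constant.

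By (A3), $\|Q_iCQ_j\|_{\rm op}\le L\min(c_i,c_j)=L2^{-(b+1/2)|i-j|}(c_ic_j)^{1/2}$. Hence

$$
\langle f,Cf\rangle\lesssim\sum_\lambda c_jf_\lambda^2.\tag{5}
$$

The next lemma is an estimate of paraproduct type.

**Lemma A.1.** *Let $Z$ be $b$-regular and $f\in L^2$. Let $u_j>0$ satisfy $2^{-r}\le u_{j+1}/u_j\le2^r$. Then for every $j_0\ge0$,*

$$
\sum_{j\ge j_0}u_jE\|Q_j(fZ)\|^2\lesssim\|f\|^2\sum_{j\ge j_0}u_j4^{-bj}+\sum_{j\ge0}u_j\|Q_jf\|^2.
$$

*Proof.* Write $\|\cdot\|_*=(E\|\cdot\|^2)^{1/2}$ and $Z_k=Q_kZ$. Uniformly in $t$, we have $EZ_k^{(q)}(t)^2\lesssim4^{k(q-b)}$. The levels $k\ge j$ therefore contribute $O(2^{-bj}\|f\|)$ to $\|Q_j(fZ)\|_*$.

For $k<j$, write $f=P_kf+\sum_{i\ge k}Q_if$. The inequalities of Jackson and Bernstein and the Leibniz rule give

$$
\|Q_j(Z_kP_kf)\|_*\lesssim2^{-bk-r(j-k)}\|f\|,
$$

$$
\|Q_j(Z_kQ_if)\|_*\lesssim2^{-bk-r(j-i)}\|Q_if\|\qquad(k\le i\le j).
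$$

Now let $\lambda'$ have level $i>j$. Taylor's formula and the vanishing moments of $\psi_{\lambda'}$ bound the root mean square of $\langle\psi_{\lambda'},Z_k\psi_\lambda\rangle$ by $O(2^{-bk-(r+1/2)(i-j)})$. Each $\psi_\lambda$ overlaps $O(2^{i-j})$ of the $\psi_{\lambda'}$, and each $\psi_{\lambda'}$ overlaps $O(1)$ of the $\psi_\lambda$. By Cauchy–Schwarz, $\|Q_j(Z_kQ_if)\|_*\lesssim2^{-bk-r(i-j)}\|Q_if\|$.

Summing over $k$ yields

$$
\|Q_j(fZ)\|_*\lesssim2^{-bj}\|f\|+\sum_i2^{-r|i-j|}\|Q_if\|.
$$

Since $u_j^{1/2}\le2^{r|i-j|/2}u_i^{1/2}$, Young's convolution inequality completes the proof. ∎

## Appendix B. Proof of Theorem 2.1

Under $H_0$, the covariate records are i.i.d. and independent of the response records. Exchanging the two covariate records in pair $i$ preserves the joint law and changes $S_i$ to $-S_i$. Thus $\hat p$ is a valid randomization p-value.

For the power, write $\mu=ES_1$ and $\Gamma=\operatorname{Cov}S_1$. Define

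$$
\omega=\sum_\nu\chi_\nu\,C\eta_\nu,\qquad\theta=\omega\beta,\qquad\Theta=\sum_{j\ge0}w_j\|Q_j\theta\|^2.
$$

By (A3), $\omega$ is bounded in $B^{2b}_{\infty,\infty}$, and by construction $\omega\ge1/(2L)$. So $\|\theta\|\asymp\|\beta\|$, and $1/\omega$, $X/\omega$ and $\chi_\nu X/\omega$ are $b$-regular. Since $r>2a+2$, both $w_j$ and $w_j\wedge1$ are admissible weights in Lemma A.1.

### Step 1: The mean

We have $E\hat X(f)\hat Y(u)=\langle\beta u,Cf\rangle$, so $EF_\lambda=w_j^{1/2}\theta_\lambda$. Because $2^{\ell(2a+1)}\le4I$ and $2^K\le nm_y$, we have $w_j\le5/n$ for $j>J$. Therefore

$$
\Theta\lesssim\|\mu\|^2+\|\beta\|^2/n.\tag{6}
$$

We claim that, for $n\ge n_0$,

$$
\|\beta\|^2\lesssim\|\mu\|^2+\rho^2.\tag{7}
$$

We choose first $h_0$, then a threshold $I^*$, and then $n_0$.

*Suppose $I\le I^*$.* Then $w_j\gtrsim1$ for $j\le K$, and

$$
\|\beta\|^2\lesssim\langle\theta,\beta\rangle=\langle P_{K+1}\theta,\beta\rangle+\langle\theta,\beta-P_{K+1}\beta\rangle\lesssim(\Theta^{1/2}+2^{-sK})\|\beta\|.
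$$

Since $2^{-sK}\lesssim\rho$, (6) gives (7).

*Suppose $I>I^*$.* We have $I_j\le2^{j(2a+1-2b)}$ and $2^{h(2a+1)}\le4\cdot2^{h_0(2a+1)}I$. So $\sum_{j<h}I_j\le I/4$ once $I^*$ is large in terms of $h_0$. For $j\ge j_1=\lceil\log_2m_y\rceil$ we have $I_j\le2\cdot4^{-b(j-j_1)}I_{j_1}$. So $\sum_{j>J}I_j\le I/4$ for $n\ge n_0$.

Put $N=2^h$. Then $ER_A=(\mathcal M\beta)_A$, where

$$
(\mathcal Mu)_A=N^{1/2}\int u\Phi_A,\qquad\Phi_A=\frac1I\sum_{j=h}^J\pi_j\sum_{t_\lambda\in A}\psi_\lambda\,C\psi_\lambda.
$$

The function $\Phi_A$ is supported within $O(1/N)$ of $A$. It satisfies $|\Phi_A|\lesssim1$ by (A3), and $\int\Phi_A\gtrsim1/N$ by (A4). None of these constants depends on $h_0$. Hence $\|\mathcal Mu\|\lesssim\|u\|$.

Replacing $u$ by its average over $A$ in each integral changes $\mathcal Mu$ by $O(\|u'\|/N)$ in norm. With Poincaré's inequality on each $A$, this gives

$$
\|u\|\lesssim\|\mathcal Mu\|+\|u'\|/N.
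$$

For $u=P_\ell\beta$ the last term is $O(2^{-h_0}\|u\|)$. Fix $h_0$ large enough to absorb it. We obtain

$$
\|\beta\|\lesssim\|\mu\|+\|\beta-P_\ell\beta\|.\tag{8}
$$

If the minimum defining $\ell$ is $(nI)^{2/(4s+1)}$, the last term is $O(2^{-s\ell})=O(\rho)$, and (7) follows.

Otherwise $1/I\asymp g_\ell$, so $w_j\gtrsim1$ for $\ell\le j\le K$. Apply Lemma A.1 with $f=\theta$, $Z=1/\omega$, $u_j=w_j\wedge1$ and $j_0=\ell$:

$$
\|\beta-P_\ell\beta\|^2\lesssim4^{-b\ell}\|\beta\|^2+\Theta+4^{-sK}.
$$

A large $I^*$ makes $\ell$ large. The first term can then be absorbed in (8), and (6) gives (7).

### Step 2: The covariance

We show that

$$
\|\Gamma\|_F\lesssim n\rho^2+n^{1/2}\|\beta\|^2+\Theta,\tag{9}
$$

where $\|\cdot\|_F$ is the Frobenius norm.

In this step $X=(X_1-X_2)/\sqrt2$ and $V=(V_1-V_2)/\sqrt2$, and curves act on functions by integration. Write $\hat X=X+\xi$ and $\hat Y=\beta X+V+\zeta$. Given $\mathcal G=\sigma(X_1,X_2,V_1,V_2)$, the sampling errors $\xi$ and $\zeta$ are independent and centered. With $D=1+X_1^2+X_2^2$,

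$$
E\{\xi(f)^2\mid\mathcal G\}\lesssim\frac1{m_x}\int f^2D,\qquad
E\{\zeta(f)^2\mid\mathcal G\}\lesssim\frac1{m_y}\int f^2(D+V_1^2+V_2^2).\tag{10}
$$

Let $W$ be a constant or a linear functional of $(X_1,X_2)$. From (5), (10), Cauchy–Schwarz and Gaussian fourth moments,

$$
E\{\hat X(f)^2W^2\}\lesssim EW^2\sum_\lambda d_jf_\lambda^2.\tag{11}
$$

By independence, (11) also holds for $W=V_1(t)$ and $W=V_2(t)$. Their variances are bounded by (A2).

Split the score as $S^0+S^1$, replacing $\hat Y$ by $V+\zeta$ in $S^0$ and by $\beta X$ in $S^1$. If $\Gamma^0,\Gamma^1$ are their covariances, then $\|\Gamma\|_F\le2\|\Gamma^0\|_F+2\operatorname{tr}\Gamma^1$.

*The part $S^0$.* For $f$ at level $j$, (A2), (10) and (11) give

$$
E\{\hat X(\eta_\nu)(V+\zeta)(\chi_\nu f)\}^2\lesssim e_j\|f\|^2.
$$

So the block of $\Gamma^0$ for the $F_\lambda$ at level $j$ has operator norm $O(w_je_j)$.

For any coefficients $v_\lambda$ we also have

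$$
E\Big\{\sum_\lambda v_\lambda\hat X(\psi_\lambda)(V+\zeta)(\psi_\lambda)\Big\}^2\lesssim\sum_\lambda v_\lambda^2d_je_j.
$$

For the $V$ term, condition on $V$ and apply (11) to $f=\sum v_\lambda V_\lambda\psi_\lambda$. For the $\zeta$ term, condition on $\mathcal G$ and $\hat X$ and use (10). Then apply (11) to $f=\sum v_\lambda\psi_\lambda(t)\psi_\lambda$ and integrate over $t$. Since $2^j\pi_j^2d_je_j=I_j$, the block for the $R_A$ has operator norm $O(1/I)$.

The Frobenius norm of a positive semidefinite matrix is at most the sum of those of its diagonal blocks. By (4),

$$
\|\Gamma^0\|_F\lesssim\sum_j2^{j/2}w_je_j+2^{h/2}/I\lesssim n\rho^2.
$$

*The part $S^1$.* By (11), the signal part of $F_\lambda$ has variance $O\{w_j\sum_\nu E(\chi_\nu\beta X)_\lambda^2\}$. Moreover,

$$
\operatorname{Var}\sum_\lambda v_\lambda\hat X(\psi_\lambda)(\beta X)_\lambda\lesssim\sum_\lambda v_\lambda^2d_jE(\beta X)_\lambda^2.\tag{12}
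$$

For the $\xi$ term, this follows from (10) and Gaussian fourth moments. For the $X$ term, Isserlis' formula bounds the variance by $2E\{\sum v_\lambda X'_\lambda(\beta X)_\lambda\}^2$, where $X'$ is an independent copy of $X$. Then (5) applies.

For $j\ge h$ we have $2^h\pi_j^2d_j/I^2\le2^{h-j}/(Ie_j)\lesssim w_j$. Lemma A.1 with $f=\theta$ now gives

$$
\operatorname{tr}\Gamma^1\lesssim\sum_jw_j\Big\{E\|Q_j(\beta X)\|^2+\sum_\nu E\|Q_j(\chi_\nu\beta X)\|^2\Big\}\lesssim\|\beta\|^2\sum_jw_j4^{-bj}+\Theta.
$$

It remains to bound the last sum. The second summand of $w_j$ is at most $1$, and the first is at most $4$ for $j<\ell$. Since $m_xd_j\ge1$ and $1/(m_xe_j)\le m_y/m_x\le n$,

$$
\frac{c_j}{e_j}=\frac{c_j^2}{d_je_j}+\frac{c_j}{m_xd_je_j}\le2^{-j}I+(2^{-j}In)^{1/2}.
$$

Thus $\sum_jw_j4^{-bj}\lesssim1+2^\ell I^{-1}\sum_{j\ge\ell}c_j/e_j\lesssim n^{1/2}$. This proves (9).

### Step 3: The power

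We follow the two-moment approach of Kim et al. (2022). If $\|\beta\|\ge M\rho$ with $M$ large, then (6), (7) and (9) imply

$$
\epsilon:=\frac{\|\Gamma\|_F+\|\mu\|^2}{n\|\mu\|^2}\lesssim M^{-2}+n^{-1/2}.\tag{13}
$$

Put $G=\sum_{i\ne i'}\langle S_i,S_{i'}\rangle$ and $H=\sum_{i\ne i'}\langle S_i,S_{i'}\rangle^2$. Then $EG=n'(n'-1)\|\mu\|^2$, and

$$
\operatorname{Var}G\le2n^2\|\Gamma\|_F^2+4n^3\|\Gamma\|_F\|\mu\|^2,\qquad EH\le n^2(\|\Gamma\|_F+\|\mu\|^2)^2.
$$

So $\operatorname{Var}G\lesssim(\epsilon+\epsilon^2)(EG)^2$ and $EH\lesssim\epsilon^2(EG)^2$. For small $\epsilon$, the inequalities of Chebyshev and Markov give $G/\sqrt H\gtrsim\sqrt{\alpha'}/\epsilon$ with probability at least $1-\alpha'$.

Given the data, $\hat p$ is the probability that the Rademacher chaos $\sum_{i\ne i'}z_iz_{i'}\langle S_i,S_{i'}\rangle$ is at least $G$. For $q\ge2$, its $L^q$ norm is at most $(q-1)\sqrt{2H}$ (Bonami 1970). Markov's inequality gives $\hat p\le\exp\{2-G/(e\sqrt{2H})\}$. Hence, for a constant $B>0$,

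$$
P\big\{\hat p\le\exp(2-B\sqrt{\alpha'}/\epsilon)\big\}\ge1-\alpha'.\tag{14}
$$

Taking $M$ and $n_0$ large proves the theorem. ∎

## Appendix C. Proof of Theorem 2.2

We use random sign priors, as in Ingster and Suslina (2003). Fix $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|=1$. For a dyadic interval $A=[t_A,t_A+1/N)$ put $\varphi_A(t)=\varphi\{N(t-t_A)\}$, and write $\varphi_v=\sum_Av_A\varphi_A$.

The prior is $\beta=\varrho\varphi_z$, with independent uniform signs $z_A$. Then $\|\beta\|=\varrho$ and $\|Q_j\beta\|\lesssim\varrho\min\{1,(N2^{-j})^r\}$. So $\beta\in\mathcal F_s$ if $\varrho N^s$ is small enough.

By (4), it suffices to treat the two choices

$$
N=2^K,\quad\varrho^2=\epsilon\frac{\sqrt N}{nm_y};\qquad\qquad N=2^\ell,\quad\varrho^2=\epsilon\frac{\sqrt N}{nI},
$$

where $\epsilon$ is a small constant. Both satisfy $\varrho^2N^{2s}\lesssim\epsilon$. We show that in both the mixture is within $O(\epsilon)$ of the null in total variation.

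In a Gaussian shift model with information matrix $\mathcal J$ and parameter $\varrho z$,

$$
1+\chi^2=E\exp(\varrho^2z^\top\mathcal Jz')\le\det(\mathrm{Id}-\varrho^4\mathcal J^2)^{-1/2}
$$

whenever $\varrho^2\|\mathcal J\|_F<1$. Here $z'$ is an independent copy of $z$, and the inequality follows on replacing signs by Gaussians. As total variation never exceeds one, in all cases

$$
\mathrm{TV}\lesssim\varrho^2\|\mathcal J\|_F.\tag{15}
$$

**First choice.** Reveal all $X_i$ and $V_i$. Then $\mathcal J$ is diagonal, with entries $\sigma^{-2}\sum_{i,k}(\varphi_AX_i)(T_{ik})^2$. Since $N\le nm_y$, their second moments are $O\{(nm_y/N)^2\}$. Averaging (15) gives $\mathrm{TV}\lesssim\epsilon$.

**Second choice.** Here $g_\ell^{-1}=N^{2a+1}\le4I$. Let $j_*=\ell\vee\lceil(\log_2m_y)/(2a+1)\rceil$, so that $g_{j_*}\asymp1/m_y$. Put $\tilde c_j=c_j^2/d_j\asymp\min(c_j,m_xc_j^2)$. Then

$$
2^j\tilde c_j/g_j\asymp I_j\quad(j\le j_*),\qquad N\le2^{j_*}\lesssim m_y\le nm_x.\tag{16}
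$$

Revealing $X_i$ would now give away too much. Instead we reveal an additional observation $X_i(t)\,dt+m_x^{-1/2}dB_i(t)$, where the $B_i$ are independent Brownian motions. Let $\tilde X_i$ be the conditional mean of $X_i$ given this observation, the covariate record and all times. If $m_x=\infty$, set $\tilde X_i=X_i$.

Let $\mathbb P_\beta$ be the law of the enlarged data. Let $\mathbb P'_\beta$ be the law obtained when $\tilde X_i$ replaces $X_i$ in the response equation. Note that $\mathbb P'_0=\mathbb P_0$.

Drop the subject index, and write $f_T=(f(T_k))_k$. Let $\Sigma$ be the covariance of $V_T+\varepsilon$ given the times. For any decomposition $f=f_1+f_2$, Cauchy–Schwarz and condition c) give

$$
f_T^\top\Sigma^{-1}f_T\le L\|f_1\|^2_{H^{a+1/2}}+\sigma^{-2}\sum_kf_2(T_k)^2.\tag{17}
$$

Also, for any finite family $(f_j)$,

$$
\Big\|\sum_jf_j\Big\|^2_{H^{a+1/2}}\lesssim\sum_jg_j^{-1}y_j^2,\qquad y_j=\|f_j\|+2^{-rj}\|f_j\|_{H^r}.\tag{18}
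$$

This follows from $\|Q_if_j\|\lesssim\min(1,2^{-r(i-j)})y_j$ and Young's inequality.

### Step 1: Moments of the predicted covariate

Given the times, $\tilde X_\lambda$ is centered Gaussian. The covariance of the observations dominates that of their noise. The variance of $\tilde X_\lambda$ is therefore at most

$$
\min\Big\{Lc_j,\ m_x\|C\psi_\lambda\|^2+\kappa^{-2}\sum_k(C\psi_\lambda)(T'_k)^2\Big\}.\tag{19}
$$

By (A3), the second entry has mean $O(m_xc_j^2)$ and second moment $O\{m_x^2c_j^4(1+2^j/m_x)\}$. Put $\bar c_j=\min\{c_j,2^{(j-j_*)_+}m_xc_j^2\}$. Then (16) gives

$$
E\tilde X_\lambda^2\lesssim\bar c_j,\qquad E\tilde X_\lambda^4\lesssim n\bar c_j^2.\tag{20}
$$

The sequence $2^j\bar c_j$ decreases geometrically for $j\ge j_*$. By Minkowski's inequality, $\tilde X^>=\tilde X-P_{j_*}\tilde X$ satisfies

$$
E\tilde X^>(t)^2\lesssim I/m_y,\qquad E\tilde X^>(t)^4\lesssim n(I/m_y)^2.\tag{21}
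$$

### Step 2: The mixture of the laws $\mathbb P'_\beta$

Conditionally on the times and all covariate information, this is a Gaussian shift model. One subject contributes the quadratic form $(\varphi_v\tilde X)_T^\top\Sigma^{-1}(\varphi_v\tilde X)_T$ to $v^\top\mathcal Jv$.

Apply (17) with $f_1=\varphi_vP_{j_*}\tilde X$. Then apply (18) to the pieces $\varphi_vQ_j\tilde X$ for $\ell\le j<j_*$, and to $\varphi_vP_\ell\tilde X$, which we assign to level $\ell$. By the Leibniz rule and the disjoint supports of the $\varphi_A$, the form is $O(\sum_Av_A^2D_A)$, where

$$
D_A=\frac{\mathcal E_{\ell,A}(P_\ell\tilde X)}{g_\ell}+\sum_{\ell\le j<j_*}\frac{\mathcal E_{j,A}(Q_j\tilde X)}{g_j}+\sum_{k:\,T_k\in A}\tilde X^>(T_k)^2
$$

and $\mathcal E_{j,A}(u)=\sum_{q\le r}4^{-qj}\int_A(u^{(q)})^2$.

By (16), (20) and (21), the three terms have means $O(g_\ell^{-1}/N)$, $O(\sum_jI_j/N)$ and $O(I/N)$. Their root mean squares obey the same bounds multiplied by $\sqrt n$. For the third term we use that the number of $T_k$ in $A$ has second moment $O(m_y^2/N^2)$.

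Hence $ED_A\lesssim I/N$ and $ED_A^2\lesssim n(I/N)^2$. By independence across subjects, $E(\sum_iD_{iA})^2\lesssim(nI/N)^2$. The Frobenius norm is monotone on positive semidefinite matrices, so $E\|\mathcal J\|_F\lesssim nI/\sqrt N$. By (15), the mixture of the $\mathbb P'_\beta$ is within $O(\epsilon)$ of $\mathbb P_0$.

### Step 3: Comparing $\mathbb P_\beta$ with $\mathbb P'_\beta$

The two laws coincide if $m_x=\infty$, so let $m_x<\infty$. Conditionally, the responses are Gaussian with the same mean under both. The conditional covariance of $X$ is at most

$$
\Delta=C(\mathrm{Id}+m_xC)^{-1},
$$

which is its covariance given the additional observation alone. We have $\Delta\preceq C$ and $\Delta\preceq m_x^{-1}\mathrm{Id}$.

Let $Z\sim N(0,\Delta)$ be independent of the times, and define

$$
[Z]=\big\|\operatorname{Cov}\{\Sigma^{-1/2}(\beta Z)_T\mid T\}\big\|_F^{1/2}.
$$

This is a Schatten 4-norm, so it satisfies the triangle inequality in $Z$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$,

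$$
\mathrm{KL}(\mathbb P_\beta,\mathbb P'_\beta)\le\tfrac n4E[Z]^4.
$$

The covariance of $Q_jZ$ has rank $O(2^j)$. Its squared operator norm is $O\{\min(c_j,1/m_x)^2\}=O(\tilde c_j/m_x)$. By (17) and (18), the map $u\mapsto\Sigma^{-1/2}(\beta u)_T$ on level $j$ has squared norm $O\{\varrho^2(g_j^{-1}+g_\ell^{-1})\}$. Thus for $j<j_*$,

$$
[Q_jZ]^4\lesssim\varrho^4\frac{2^j\tilde c_j}{m_x}(g_j^{-2}+I^2)\lesssim\varrho^4\frac I{m_x}(g_j^{-1}+4^{-bj}I).
$$

Summing fourth roots gives $[P_{j_*}Z]^4\lesssim\varrho^4Im_y/m_x$.

Let $\Delta^>$ be the covariance of $Z^>=Z-P_{j_*}Z$. Since $\Sigma\succeq\sigma^2\mathrm{Id}$ and $\|\beta\|_\infty\lesssim\varrho$,

$$
E[Z^>]^4\lesssim\varrho^4\Big\{m_y^2\iint(\Delta^>)^2+m_y\sup_t\Delta^>(t,t)^2\Big\}.
$$

The sequence $2^j\tilde c_j$ decreases geometrically. The Schatten triangle inequality therefore gives

$$
\iint(\Delta^>)^2\lesssim2^{j_*}\tilde c_{j_*}/m_x\lesssim I/(m_xm_y).
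$$

Also $\Delta^>(t,t)\lesssim2^{j_*}c_{j_*}$, and

$$
m_y4^{j_*}c_{j_*}^2\asymp I_{j_*}2^{j_*}d_{j_*}\lesssim I(1+m_y/m_x).
$$

Altogether $E[Z]^4\lesssim\varrho^4nI$. For every $\beta$ in the support of the prior,

$$
\mathrm{KL}(\mathbb P_\beta,\mathbb P'_\beta)\lesssim n^2\varrho^4I=\epsilon^2N/I\le4\epsilon^2.
$$

By Pinsker's inequality, convexity and Step 2, the true mixture is within $O(\epsilon)$ of $\mathbb P_0$. Choose $\epsilon$ so that this distance is less than $1-\alpha-\alpha'$. ∎

## Appendix D. Remaining Proofs and Examples

**Proof of Theorem 2.3.** The size bound is Bonferroni's inequality. Use one basis, one partition of unity and one $h_0$ for the whole box.

Consider the grid point nearest the true parameters. Since $J\lesssim\log(nm_y)$, its $c_j$ and $g_j$ are within bounded factors of the true ones for $j\le J$. Levels above $J$ carry at most a quarter of $I$. So $I$, $2^\ell$ and $2^K$ also change by bounded factors, as do $\pi_j$ and $w_j$ for $j\le J$.

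Appendix B uses the tuning quantities only up to bounded factors, once $h_0$ is increased by the bound on the change in $\ell$. Hence (13) and (14) hold at this grid point, now with $\epsilon\lesssim(M^{-2}+n_0^{-1/2})/\mathcal L$. The grid has $O(e^{3\mathcal L})$ points, and the result follows. ∎

**Proof of Proposition 2.4.** (i) After splitting the visits, the data follow (2). The order of $I$ is unchanged, so Theorem 2.1 applies.

Appendix C uses independence of $T$ and $T'$ only to apply (21) at response times. For this it suffices that (20) hold conditionally on any two of the times. Such conditioning adds to the sum in (19) at most

$$
2\|C\psi_\lambda\|_\infty^2\lesssim2^jc_j^2\lesssim2^{(j-j_*)_+}m_xc_j^2,
$$

because now $2^{j_*}\lesssim m_x$. So (20) is preserved.

(ii) The conditional means of $\hat X$ and $\hat Y$ become $fX$ and $\beta fX+fV$. The bounds (10) are unchanged, and Appendix B applies to $fX$ and $fV$.

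(iii) Now $D$ and $E\{\hat X(\eta_\nu)^2\mid\mathcal G\}$ are bounded, and (11) holds for $W$ constant or independent of $\hat X$. This gives every bound in Step 2 of Appendix B except (12).

The signal part of $R_A$ is $\int Z_A\beta X$, where

$$
Z_A=2^{h/2}I^{-1}\sum_{j=h}^J\pi_j\sum_{t_\lambda\in A}\hat X(\psi_\lambda)\psi_\lambda.
$$

These functions have boundedly overlapping supports, and $E\|Z_A\|^2\lesssim I^{-2}\sum_jI_j/e_j\le m_y/I$. By Cauchy–Schwarz, they contribute $O(m_y\|\beta\|^2/I)$ to $\operatorname{tr}\Gamma^1$. This adds $O(c_*)$ to (13). ∎

**Matérn processes.** Let $X$ and $V$ be stationary Gaussian, with spectral densities of order $(1+|x|)^{-2b-1}$ and $(1+|x|)^{-2a-1}$. Extend wavelets by zero.

By duality, $\|Q_jf\|_{H^{-p}(\mathbb R)}\lesssim2^{-pj}\|Q_jf\|$. Taking $p=a+1/2$ gives (A2), and $p=2b+1$ gives the first bound in (A3). For $j\ge1$, the Fourier transform of $\psi_\lambda$ is $O\{2^{-j/2}\min(1,|2^{-j}x|^r)\}$, which gives the second.

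The wavelets are rescaled translates of finitely many functions. So half of their Fourier energy lies in $|x|\lesssim2^j$, which gives (A4). Condition c) of Theorem 2.2 follows from the Sobolev extension theorem.

**Switching covariates.** Let $C(t,u)=f_1(t\wedge u)f_2(t\vee u)$, where $f_1,f_2$ are positive, twice continuously differentiable, and satisfy $(f_1/f_2)'>0$. This includes the indicator $1\{\tau\le t\}$, with $f_1=F$ and $f_2=1-F$, when the distribution function $F$ of $\tau$ is smooth with $F'>0$ and $0<F<1$ on $[0,1]$.

The kernel is Lipschitz, and differentiating twice shows that $C$ maps $L^2$ boundedly into $H^2$. This gives the bounds in (A3) with $b=1/2$.

For (A4), put $\Psi(t)=\int_t^1f_2\psi_\lambda$. Then $\langle\psi_\lambda,C\psi_\lambda\rangle\ge\int(f_1/f_2)'\Psi^2$. Finally,

$$
1\lesssim\|\Psi'\|^2\lesssim\|\Psi\|\,\|\Psi\|_{H^2}\lesssim2^j\|\Psi\|,
$$

so $\langle\psi_\lambda,C\psi_\lambda\rangle\gtrsim4^{-j}=c_j$.
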